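\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Random Coordinates Does It Take to Realize a Graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a graph on $n$ vertices, neither empty nor complete, and let $f$ map its vertices to independent uniform points of $\{0,1\}^d$. Nonnegative weights $w_1,\dots,w_d$ \emph{realize} $G$ if the weighted Euclidean distance makes every edge shorter than every non-edge. Quader and Russell showed that $864\,n\ln n$ coordinates suffice for a tree, and $O(na^2\log n)$ for a graph of arboricity $a$.

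We determine the right order of $d$ for every such graph. It is $m\ln(N/m)$, where $N=\binom n2$ and $m$ is the smaller of the numbers of edges and non-edges. The upper bound uses zero-one weights, and the lower bound holds even against negative weights.

When $m/\ln n\to\infty$ and $m/N\to0$, we also find the constant. There is a sharp threshold at $2\kappa(G)\ln(N/m)$, where $\kappa(G)$ is the value of an explicit convex program. In particular, as $n\to\infty$, every tree has its threshold at $4n\ln n$. With zero-one weights, the threshold for trees moves to about $4.94\,n\ln n$.
\end{abstract}

\section{Introduction}

Ghadie, Japkowicz and Perkins \cite{GJP} searched for weights on genes under which the distances between cell types reproduce a known differentiation tree. To judge such a fit, one needs to know how many features would produce it by chance. Quader and Russell \cite{QR} posed this question in the following form.

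\begin{problem}[Graph realization on random points \cite{QR}]\label{prob}
Let $G=(V,E)$ be a graph on $n$ vertices, let $x\ne y$ be reals, and let $f:V\to\{x,y\}^d$ be uniformly random. Estimate the probability $R(G,d)$ that there are weights $w_1,\dots,w_d\ge0$ and a number $\theta>0$ such that, for all distinct $u,v\in V$,
\begin{equation}\label{eq:realize}
uv\in E\quad\Longleftrightarrow\quad \sum_{i=1}^d w_i\,(f(u)_i-f(v)_i)^2<\theta .
\end{equation}
\end{problem}

We write $R_{01}$ for the same probability when the weights must lie in $\{0,1\}$, and $R_\pm$ when the weights and $\theta$ may be any reals. Thus $R_{01}\le R\le R_\pm$.

\paragraph{What was known.}
Using zero-one weights, Quader and Russell realize any tree with $864\,n\ln n$ coordinates, and any graph of arboricity $a$ with $O(na^2\log n)$ coordinates. Their lower bounds are $n/2$ for a random tree and $\binom n2/6$ for a uniformly random graph. This leaves a gap of order $\log n$ for trees and of order $n\log n$ for random graphs. Their lower bounds come from counting graphs and are not stated for any specific graph. They ask for the gaps to be narrowed, and we know of no later work that does so.

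\subsection{Our Contributions}

We close both gaps, graph by graph. Throughout, $G$ is neither empty nor complete, and
\[
N=\binom n2,\qquad m=\min\{|E|,\,N-|E|\},\qquad L=\ln(N/m).
\]
For a sequence of graphs with $n\to\infty$, we call $d^*$ a \emph{sharp threshold} if, for each fixed $\varepsilon\in(0,1)$, the realization probability tends to $0$ when $d\le(1-\varepsilon)d^*$ and to $1$ when $d\ge(1+\varepsilon)d^*$. Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of the standard normal law, and put
\[
\alpha=\max_{\tau\in\RR}\ \varphi(\tau)^2/\bar\Phi(\tau)\approx0.405 .
\]

\begin{theorem}[Every tree, see Theorems \ref{thm:tree} and \ref{thm:sharp-lower}]\label{thm:A}
For every sequence of $n$-vertex trees, $R$ has a sharp threshold at $4n\ln n$, and $R_{01}$ has a sharp threshold at $(2/\alpha)\,n\ln n\approx4.94\,n\ln n$.
\end{theorem}

\begin{theorem}[Every graph, see Theorems \ref{thm:graph} and \ref{thm:lower}]\label{thm:B}
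There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item If $d\ge CmL$, then $R_{01}(G,d)\ge1-\ee^{-cd}$.
\item If $d\le cmL$, then $R_\pm(G,d)=o(1)$ as $n\to\infty$, uniformly in $G$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The constant, see Theorems \ref{thm:sharp-upper} and \ref{thm:sharp-lower}]\label{thm:C}
Suppose $m/\ln n\to\infty$ and $m/N\to0$. Then $R$ has a sharp threshold at $2\kappa(G)L$, with $\kappa(G)$ as in Definition \ref{def:kappa}, and $R_\pm$ has a sharp threshold at $2mL$.
\end{theorem}

A graph of arboricity $a$ has $mL\le an\ln(\ee n/a)$. So Theorem \ref{thm:B} saves a factor of order at least $a$ over \cite{QR}, and it lowers the worst case from $O(n^3\log n)$ to $O(n^2)$.

The structure of $G$ does not affect the order of the threshold, but it does affect the constant. We show that $\kappa(G)=(2+o(1))m$ for forests and for regular graphs of degree $o(n)$. For a growing clique among many isolated vertices, $\kappa(G)/m$ tends to about $1.248$ (Proposition \ref{prop:values}).

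Our weights cost more to compute than those of \cite{QR}. Their algorithm takes time $O(nd)$, whereas we solve a linear program and, for zero-one weights, round its solution.

\paragraph{An application.}
The data in \cite{GJP} have $n=38$ and $d=22{,}215$. Since $864\,n\ln n\approx119{,}000$, it is suggested in \cite{QR}, subject to the tightness of that bound, that the fit was not accidental. The correct leading term is $4n\ln n\approx553$. Our thresholds are asymptotic and prove nothing at $n=38$, but they show that the earlier bound is too loose to support this inference.

\subsection{Realizing Trees}

The census strategy of \cite{QR} keeps a coordinate when unusually many edges agree on it. We start from the same idea and weight a coordinate by its excess of agreeing edges. With $4n\ln n$ coordinates this rule is not accurate enough to handle all pairs by a union bound. We show only that its violations are small in Euclidean norm. A small reserve of fresh coordinates then repairs all of them at once.

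\subsection{Realizing Graphs}

The repair step uses only moment bounds for quadratic forms in random signs. Cycles cause it no difficulty, so there is no need to split $G$ into forests. Together with a rounding step, it gives the upper bound in Theorem \ref{thm:B}. For the exact constant we optimize over all nonnegative weighting rules, and $\kappa(G)$ is the resulting optimum.

\subsection{Impossibility Results}

Each pair of vertices gives a point of $\{\pm1\}^d$ recording where its two ends agree. A realization is a halfspace that contains $m$ prescribed points and none of the others. We show that, for small $d$, a halfspace containing those $m$ points has measure much larger than $m/N$. If the $N$ points were independent, it would then contain more than $m$ of them. They are far from independent, since $n-1$ of them determine the rest. Our main technical step, Proposition \ref{prop:tails}, shows that they nevertheless populate all halfspaces nearly as well as independent points do.

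\subsection{Related Problems}

\paragraph{Independent points.}
With independent points the question becomes one about the capacity of a perceptron with few positive labels. The value $2mL$ agrees with Gardner's replica calculation \cite{Ga} and with the weak threshold of Donoho and Tanner \cite{DT}. In that setting, sign constraints on the weights are predicted to cost a factor of two \cite{ACW}. Here the factor is $\kappa(G)/m$, which depends on the graph. For halfspaces and the convex hull of independent random points, see \cite{DFM,GKKMR}.

\paragraph{Quadratic measurements.}
Chen, Chi and Goldsmith \cite{CCG} recover an $m$-sparse matrix from $O(m\log(n^2/m))$ rank-one measurements. By duality, this is close to the upper bound in Theorem \ref{thm:B} with signed weights. Our proof of that bound combines Mendelson's small-ball method \cite{Me} with discrepancy rounding \cite{Sp,LSV}. The main novelty of this paper lies in the lower bounds and the exact constants. Phase transitions for other problems with rank-one constraints are studied in \cite{ASH,MW,KS}.

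\paragraph{Row products.}
Rudelson \cite{Ru} studied matrices whose rows are entrywise products of random rows, and bounded their singular values and their $\ell_1$ distortion. Like his argument, our proof of Proposition \ref{prop:tails} treats the coordinates of a vector in order of magnitude. It also uses nets obtained by random rounding, as in \cite{Li}.

\subsection{Organization}

Section \ref{sec:def} fixes notation and lists the outside results we use. Sections \ref{sec:tree} and \ref{sec:graph} realize trees and graphs. Section \ref{sec:lower} gives the matching lower bounds. The proofs of the supporting statements are in the appendices.

\section{Definitions}\label{sec:def}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a_+=\max\{a,0\}$, and ``w.h.p.'' means with probability $1-o(1)$. Vectors in $\RR^N$ are indexed by the pairs $e=uv$ of distinct vertices.

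Let $S$ be the smaller of $E$ and its complement, with $S=E$ in case of a tie. Put $\sigma=1$ if $S=E$ and $\sigma=-1$ otherwise. Then $|S|=m\le N/2$, and hence $\ln(2+N/m)\le2L$.

Encode $x,y$ by $\pm1$. The coordinates of $f$ become independent uniform vectors $\xi_1,\dots,\xi_d\in\{\pm1\}^V$. For $\xi\in\{\pm1\}^V$ and $w\in\RR^d$, define
\[
X(\xi)=\big(\sigma\,\xi(u)\xi(v)\big)_{uv}\in\RR^N,\qquad Z(\xi)=\sum_{e\in S}X_e(\xi),\qquad M(w)=\sum_{i=1}^dw_iX(\xi_i).
\]
When the argument of $X$ or $Z$ is omitted, it is uniformly random. The sum in \eqref{eq:realize} equals $\frac12(x-y)^2\big(\sum_iw_i-\sigma M_{uv}(w)\big)$. Therefore $w$ realizes $G$ exactly when
\begin{equation}\label{eq:sep}
\min_{e\in S}M_e(w)>\max_{e\notin S}M_e(w).
\end{equation}
For nonnegative weights, $\theta>0$ is automatic because $E\neq\emptyset$. All three realization probabilities are nondecreasing in $d$, since extra coordinates can be given weight zero.

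For $g:\{\pm1\}^V\to\RR$, let $\hat g=\E[gX]\in\RR^N$. The functions $X_e$ have mean zero and are orthonormal, so $\|\hat g\|_2^2\le\E g^2$.

\begin{definition}[The parameter $\kappa$]\label{def:kappa}
\[
\kappa=\kappa(G)=\min\big\{\E g^2:\ g\ge0,\quad \hat g_e\ge1\text{ for }e\in S,\quad \hat g_e\le1\text{ for }e\notin S\big\}.
\]
\end{definition}

Lemma \ref{lem:dual} shows that the minimum exists and has order $m$.

\begin{fact}[Hypercontractivity, {\cite[Theorem 9.21]{OD}}]\label{fact:hyper}
If $Y\in\RR^N$ is a unit vector and $Q=\ip XY$, then $\E|Q|^p\le(p-1)^p$ for all $p\ge2$.
\end{fact}

We use three consequences:
\begin{equation}\label{eq:moments}
\E Q^4\le81,\qquad \E Q_+\ge\tfrac1{18},\qquad \E\,\ee^{|Q|/6}\le2 .
\end{equation}
The second follows from $\E Q=0$ and $1=\E Q^2\le(\E|Q|)^{2/3}(\E Q^4)^{1/3}$. The third follows from $\E|Q|^p\le p^p\le\ee^pp!$ for integers $p\ge1$.

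\begin{fact}[Rounding, \cite{Sp} with \cite{LSV}]\label{fact:round}
For every $A\in\{\pm1\}^{N\times d}$ and $w\in[0,1]^d$ there is $w'\in\{0,1\}^d$ with $\|A(w-w')\|_\infty\le C\sqrt{d\ln(2+N/d)}$.
\end{fact}

\begin{fact}[Nets, \cite{HW,BEHW}]\label{fact:net}
Let $0<\beta<1/2$. With probability at least $1-\beta$, a sample of at least $Cd\beta^{-1}\ln(1/\beta)$ independent uniform points of $\{\pm1\}^d$ meets every closed halfspace of measure at least $\beta$.
\end{fact}

We also use the standard inequalities of Hoeffding, Bernstein and McDiarmid, and the symmetrization and contraction principles; see \cite{BLM}.

\section{Realizing a Tree}\label{sec:tree}

The two steps below apply to any sequence of graphs with $m\to\infty$ and $L\to\infty$, and we reuse them in Section \ref{sec:graph}. Fix $\delta\in(0,1)$ and let
\[
\K_\delta=\{a\in\RR^N:\ a_e\ge1+\delta\text{ for }e\in S,\quad a_e\le1\text{ for }e\notin S\}.
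\]
Distances to $\K_\delta$ are Euclidean.

\begin{definition}[Rule and cost]
A \emph{$\delta$-rule} is a function $g:\{\pm1\}^V\to\RR$, one for each graph of the sequence, such that $\E g^4=O(m^2)$ and $\dist(\hat g,\K_\delta)=o(\sqrt m)$. Its \emph{cost} is $\nu=\E g^2$.
\end{definition}

Note that $\nu=O(m)$, and that $\nu\ge\|\hat g\|_2^2\ge m$ for large $n$.

\subsection{Step One: Making the Violations Small}

\begin{lemma}[Sampling a rule]\label{lem:sample}
Suppose $m,L\to\infty$. Let $g$ be a $\delta$-rule of cost $\nu$, and let $\tilde g$ be $g$ clipped to $[-m^{3/4},m^{3/4}]$. If $d\ge2\nu L/(1-\delta)^3$ and $w_i=\tilde g(\xi_i)/d$, then
\[
\E\,\dist(M(w),\K_\delta)^2=o(m).
\]
\end{lemma}

\subsection{Step Two: Repairing the Violations}

\begin{lemma}[Repair]\label{lem:repair}
There is an absolute constant $C_1$ with the following property. Let $k\ge1$ be real and $d\ge C_1k\ln(2+N/k)$. With probability at least $1-\ee^{-cd}$, every $z\in\RR^N$ admits weights
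\[
w\in\big[0,\,72\|z\|_2/d\big]^d\qquad\text{with}\qquad\|M(w)-z\|_\infty\le\|z\|_2/\sqrt k .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:tree}. Together they turn a rule into a realization.

\begin{proposition}\label{prop:rule}
Suppose $m,L\to\infty$, let $g$ be a $\delta$-rule of cost $\nu$, and let $d\ge2\nu L/(1-\delta)^4$. Then $R_\pm(G,d)\to1$. If $g\ge0$, then $R(G,d)\to1$. If $g$ takes only the values $0$ and $A$, where $0<A=\Theta(\sqrt m)$, then $R_{01}(G,d)\to1$.
\end{proposition}

\begin{proof}
Fix a small $\eta\in(0,\delta/2)$. Take disjoint blocks of $d_1=\lceil2\nu L/(1-\delta)^3\rceil$ and $d_2=\lceil\eta d_1\rceil$ coordinates. They fit for large $n$, and any other coordinate gets weight zero.

Lemma \ref{lem:sample} gives weights $w$ on the first block such that, w.h.p., $M(w)+z\in\K_\delta$ for some $z$ with $\|z\|_2=o(\sqrt m)$. Put $k=\eta m/C_1$. Then $C_1k\ln(2+N/k)=\eta m(L+O(1))\le d_2$. So Lemma \ref{lem:repair} gives, w.h.p., weights $w'\ge0$ on the second block with
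\[
\|w'\|_\infty=o(\sqrt m/d_1),\qquad\|M(w')-z\|_\infty=o(1).
\]
The combined weights satisfy \eqref{eq:sep} with a gap of at least $\delta-o(1)$. This proves the first two assertions.

In the third case, for large $n$ the entries of $w$ lie in $\{0,A/d_1\}$ and those of $w'$ lie in $[0,A/d_1]$. Round $w'$ to $\{0,A/d_1\}$ by Fact \ref{fact:round}. Since $d_2\ge m$, each entry of $M(w')$ changes by at most
\[
C(A/d_1)\sqrt{d_2L}\le CA\sqrt{\eta/m}.
\]
This is less than $\delta/4$ if $\eta$ was chosen small enough, so \eqref{eq:sep} survives. Finally, multiply all weights by $d_1/A$.
\end{proof}

\subsection{Main Theorem}

It remains to find good rules for trees. As in \cite{QR}, we use the independence of the edge signs in a forest.

\begin{claim}\label{claim:forest}
Suppose $(V,S)$ is a forest, $g$ is a nondecreasing function of $Z$, and $\mu=\E[gZ]/m$. Then $\hat g_e=\mu$ for $e\in S$, and $\hat g_e=0$ if the ends of $e$ lie in different components. If they are joined by a path of length $j$, then
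\[
|\hat g_e|\le\min\Big\{\mu,\ \big(\E g^2\big/\tbinom mj\big)^{1/2}\Big\}.
\]
\end{claim}

\begin{proof}
The signs $(X_e)_{e\in S}$ are independent and uniform, and $g$ is symmetric in them. This gives the first assertion. For the second, negate $\xi$ on the component of one end of $e$, which fixes $g$ and negates $X_e$.

In the last case, $X_e$ is, up to sign, a product of $j$ edge signs. All $\binom mj$ such products have the same correlation with $g$, so Parseval's identity gives the second bound. For the first bound, choose an edge $e_0$ of the path. Let $\partial g\ge0$ be half the change in $g$ when $X_{e_0}$ goes from $-1$ to $1$. Then $|\hat g_e|\le\E\,\partial g=\hat g_{e_0}=\mu$.
\end{proof}

\begin{theorem}[Realizing a tree]\label{thm:tree}
Fix $\varepsilon>0$ and a sequence of $n$-vertex trees $T$. If $d\ge(1+\varepsilon)4n\ln n$, then $R(T,d)\to1$. If $d\ge(1+\varepsilon)(2/\alpha)n\ln n$, then $R_{01}(T,d)\to1$.
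\end{theorem}

\begin{proof}
For $n\ge4$ we have $S=E$, $m=n-1$ and $L=\ln(n/2)$. We first check that every nondecreasing function $g$ of $Z$ with $\E g^4=O(m^2)$ and $\E[gZ]=(1+\delta)m$ is a $\delta$-rule. By Claim \ref{claim:forest}, $\hat g_e=1+\delta$ on edges, and $\hat g_e=o(1)$ uniformly over pairs at distance between $2$ and $m-2$. There are only $O(1)$ pairs at distance at least $m-1$: if one exists, then $T$ has at most three leaves, and such a path can omit only a leaf edge. These pairs have $|\hat g_e|\le1+\delta$. Hence $\dist(\hat g,\K_\delta)=O(1)$.

For nonnegative weights take $g=2(1+\delta)Z_+$. Since $Z$ is symmetric, $\E Z_+^2=m/2$. So $g$ is a $\delta$-rule of cost $2(1+\delta)^2m$.

For zero-one weights, let $\tau$ attain $\alpha$ and take $g=A\cdot\one[Z\ge\tau\sqrt m]$, with $A$ chosen so that $\E[gZ]=(1+\delta)m$. By the central limit theorem and uniform integrability, $A=(1+\delta+o(1))\sqrt m/\varphi(\tau)$. The cost is then $((1+\delta)^2+o(1))\,m/\alpha$.

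In both cases apply Proposition \ref{prop:rule}, with $\delta$ small in terms of $\varepsilon$.
\end{proof}

\section{Realizing a Graph}\label{sec:graph}

If the constant does not matter, Step One can be skipped.

\begin{theorem}[Realizing any graph]\label{thm:graph}
If $d\ge CmL$, then $R_{01}(G,d)\ge1-\ee^{-cd}$.
\end{theorem}

\begin{proof}
Let $\gamma=d/(72\sqrt m)$. Apply Lemma \ref{lem:repair} with $k=16m$ and $z=\gamma\one_S$. It gives $w\in[0,1]^d$ with $\|M(w)-z\|_\infty\le\gamma/4$. By Fact \ref{fact:round}, we can round $w$ to $\{0,1\}^d$ at a further error of at most $C'\sqrt{dL}$, with $C'$ absolute. This is less than $\gamma/4$ when $C$ is large enough. Then $M_e>\gamma/2$ on $S$ and $M_e<\gamma/2$ elsewhere.
\end{proof}

The event in Lemma \ref{lem:repair} depends on neither $S$ nor $\sigma$. So with the same probability, a single $f$ serves all graphs with this value of $m$.

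For the exact constant we need the optimal rule. The next lemma also supplies the certificate for the lower bound.

\begin{lemma}[The optimal rule]\label{lem:dual}
There is $Y\in\RR^N$, nonnegative on $S$ and nonpositive elsewhere, such that $h=\ip XY_+$ attains the minimum in Definition \ref{def:kappa} and $\sum_eY_e=\E h^2=\kappa$. Moreover, $m\le\kappa\le324m$ and $\E h^4\le Cm^2$.
\end{lemma}

\begin{theorem}[Realizing a sparse graph or its complement]\label{thm:sharp-upper}
Fix $\varepsilon>0$, and suppose $m\to\infty$ and $m/N\to0$. If $d\ge(1+\varepsilon)2\kappa L$, then $R(G,d)\to1$. If $d\ge(1+\varepsilon)2mL$, then $R_\pm(G,d)\to1$.
\end{theorem}

\begin{proof}
The compact convex set $\{\hat g:0\le g\le1\}$ has support function $Y\mapsto\E\ip XY_+$. By \eqref{eq:moments}, it contains the ball of radius $1/18$ about the origin. Hence there is $h_0$ with $0\le h_0\le18\sqrt m$ and $\hat h_0=\one_S$. By Lemma \ref{lem:dual}, $h+\delta h_0$ is a nonnegative $\delta$-rule of cost at most $(1+18\delta)^2\kappa$.

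If signs are free, $(1+\delta)Z$ is a $\delta$-rule of cost $(1+\delta)^2m$. In both cases apply Proposition \ref{prop:rule} with $\delta$ small.
\end{proof}

\begin{proposition}[Values of $\kappa$]\label{prop:values}\leavevmode
\begin{enumerate}
\item If $(V,S)$ is a forest, then $\kappa=2m$.
\item If $(V,S)$ has maximum degree $o(\sqrt m)$, then $\kappa=(2+o(1))m$.
\item If $S=E$ is the edge set of a clique whose size tends to infinity, then $\kappa/m\to2/\E(\Gamma^2-1)_+^2\approx1.248$, where $\Gamma$ is standard normal.
\end{enumerate}
\end{proposition}

Lemma \ref{lem:dual} and Proposition \ref{prop:values} are proved in Appendix \ref{app:graph}.

\section{When a Graph Cannot Be Realized}\label{sec:lower}

Let $\omega$ be uniform in $\{\pm1\}^d$ and independent of $f$. The first statement below says that a halfspace reaching close to the origin has large measure. The second converts measure into a count of vertex pairs. Both are proved in Appendix \ref{app:lower}.

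\begin{lemma}[Measure of a halfspace]\label{lem:tilt}
Let $w,b\in\RR^d$ with $\|w\|_2=1$ and $\|b\|_\infty\le1/2$. Then
\[
\Pr_\omega\big[\ip w\omega\ge\ip wb+\tfrac18\big]\ge\pi(b):=\tfrac1{128}\exp\Big(-\tfrac12(1+\|b\|_\infty^2)\|b\|_2^2-12\|b\|_2\Big).
\]
Moreover, $\pi(b)\ge c_0\exp(-\|b\|_2^2)$ for an absolute constant $c_0\in(0,1)$.
\end{lemma}

\begin{proposition}[Pairs populate all halfspaces]\label{prop:tails}
Let $1\le d\le N$ and $\ell=1+\ln(N/d)$. With probability at least $1-\ee^{-\sqrt d}$ over $f$, all unit vectors $w\in\RR^d$ and all $t\in\RR$ satisfy
\[
\Pr_\omega\big[\ip w\omega\ge t+\tfrac1{16}\big]\le\frac2N\,\#\{e:M_e(w)>t\}+C\,\frac{d\ell^3}N .
\]
\end{proposition}

Suppose this event holds and a unit vector $w$ realizes $G$. Put $t(w)=\min_{e\in S}M_e(w)$. By \eqref{eq:sep}, at most $m$ pairs have $M_e(w)>t(w)$. Hence, for every $b$ with $\|b\|_\infty\le1/2$,
\begin{equation}\label{eq:key}
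t(w)\le\ip wb\quad\Longrightarrow\quad\pi(b)\le2\ee^{-L}+Cd\ell^3/N .
\end{equation}
Here $b$ may depend on $f$ and on $w$. Each lower bound comes down to finding a short vector $b$ with $t(w)\le\ip wb$.

\begin{theorem}[Sharp lower bounds]\label{thm:sharp-lower}
Fix $\varepsilon\in(0,1)$, and suppose $m/\ln n\to\infty$ and $m/N\to0$.
\begin{enumerate}
\item If $d\le(1-\varepsilon)2mL$, then $R_\pm(G,d)\to0$.
\item If $d\le(1-\varepsilon)2\kappa L$, then $R(G,d)\to0$.
\item If $G$ is a tree and $d\le(1-\varepsilon)(2/\alpha)mL$, then $R_{01}(G,d)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By monotonicity, let $d$ be the largest integer allowed. Then $d=\Theta(mL)=o(N)$, and the upper bound in \eqref{eq:key} is $O(L^4\ee^{-L})$. It suffices to show that, w.h.p., every realizing unit vector $w$ of the relevant kind admits a vector $b$ with
\begin{equation}\label{eq:goal}
t(w)\le\ip wb,\qquad\|b\|_\infty=o(1),\qquad\|b\|_2^2\le(1-\varepsilon+o(1))\,2L,
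\end{equation}
uniformly in $w$. Indeed, this gives $\pi(b)\ge\ee^{-(1-\varepsilon+o(1))L}$, which contradicts \eqref{eq:key}.

\emph{Part 1.} Let $b_i=Z(\xi_i)/m$. Then $\ip wb$ is the average of $M_e(w)$ over $S$, so it is at least $t(w)$. We have $\E b_i^2=1/m$ and $\E b_i^4=O(m^{-2})$. By Chebyshev's inequality, $\|b\|_2^2=(1+o(1))d/m$ w.h.p. Also $\E\|b\|_\infty^4=O(d/m^2)=O(L/m)=o(1)$. This gives \eqref{eq:goal}.

\emph{Part 2.} Take $Y$ and $h$ from Lemma \ref{lem:dual}, and let $b_i=h(\xi_i)/\kappa$. By \eqref{eq:sep} and the signs of $Y$, each product $Y_e(M_e(w)-t(w))$ is nonnegative. Since $w\ge0$,
\[
\kappa\,t(w)\le\ip Y{M(w)}=\sum_iw_i\ip{X(\xi_i)}Y\le\sum_iw_ih(\xi_i)=\kappa\ip wb .
\]
Now $\E b_i^2=1/\kappa$ and $\E b_i^4=O(m^{-2})$, and we finish as in Part 1.

\emph{Part 3.} Here $w=\one_I/\sqrt{|I|}$ for a nonempty set $I$ of coordinates. Take $b$ from Part 1 and put $b^*=\ip wb_+\,w$. Then $t(w)\le\ip w{b^*}$, $\|b^*\|_\infty\le\|b\|_\infty$ and $\|b^*\|_2=\ip wb_+$.

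The variables $\sqrt m\,b_i$ are independent, identically distributed and asymptotically standard normal, with bounded fourth moments. By Chebyshev's inequality, their empirical distribution converges weakly to the normal law and their empirical second moment converges to $1$, both in probability. Let $q_n$ be the step function on $(0,1)$ that lists them in decreasing order, and let $q=\bar\Phi^{-1}$. Weak convergence together with convergence of second moments is equivalent to $L^2$ convergence of quantile functions. So $\|q_n-q\|_{L^2}=o(1)$ w.h.p.

For $p=\bar\Phi(\tau)$ we have $\int_0^pq=\varphi(\tau)$, so $\int_0^pq\le\sqrt{\alpha p}$ for all $p\in(0,1]$. With $p=|I|/d$, the Cauchy--Schwarz inequality gives
\[
\ip wb\le\sqrt{\frac d{mp}}\int_0^pq_n\le\sqrt{\frac dm}\,\big(\sqrt\alpha+\|q_n-q\|_{L^2}\big)
\]
for every $I$. Hence $b^*$ satisfies \eqref{eq:goal}.
\end{proof}

A tree has $\kappa=2(n-1)$ and $L=\ln(n/2)$. So Theorems \ref{thm:A} and \ref{thm:C} are proved. It remains to cover all values of $m$.

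\begin{theorem}[A lower bound for any graph]\label{thm:lower}
There is an absolute constant $c_*>0$ such that $R_\pm(G,d)=o(1)$ whenever $d\le c_*mL$, uniformly in $G$.
\end{theorem}

\begin{proof}
Let $c_*\le1/40$, and assume $d=\lfloor c_*mL\rfloor$ by monotonicity. For $N\ge4$ we have $\ln N\le mL\le N$, so $d\to\infty$ and $d\le c_*N$. Let $b_i$ and $b_i'$ be the averages of $X_e(\xi_i)$ over $S$ and over its complement. By \eqref{eq:moments} and Chebyshev's inequality, with probability $1-O(1/d)$,
\[
\|b\|_2^2,\ \|b'\|_2^2\le2d/m\le2c_*L .
\]
Assume this and the event of Proposition \ref{prop:tails}. Suppose that a unit vector $w$ realizes $G$. Then $\ip w{b'}<t(w)\le\ip wb$. We use $d\ell^3/N\le C\sqrt{d/N}$ and distinguish three cases. The absolute constant $L_0$ is chosen in the first case, and $c_*$ in the second.

\emph{Case 1: $m\ge\ln^2n$ and $L\ge L_0$.} We have $\|b\|_\infty\le1/2$ except with probability $O(d/m^2)=O(1/\ln n)$. Then \eqref{eq:key} gives
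\[
c_0\ee^{-L/20}\le2\ee^{-L}+C\sqrt L\,\ee^{-L/2}.
\]
This is false once $L_0$ is large enough.

\emph{Case 2: $L<L_0$.} Put $\eta=\sqrt{2c_*L_0}$, so that $-\eta\le t(w)\le\ip wb\le\eta$. Apply Lemma \ref{lem:tilt} at the origin and Proposition \ref{prop:tails} at level $1/16$. If $c_*$ is small, at least $N/300$ pairs have $M_e(w)>1/16$, and $\eta\le1/32$. All these pairs then lie in $S$. Therefore
\[
\frac N{300}\cdot\frac1{32}\le\sum_{e\in S}\big(M_e(w)-t(w)\big)=m\big(\ip wb-t(w)\big)\le\eta N .
\]
This is false once $c_*$ is small enough.

\emph{Case 3: $m<\ln^2n$.} The set $J=\{i:|b_i|>1/2\}$ has at most $4\|b\|_2^2$ elements. With probability at least $2^{-|J|}$, we have $w_i\omega_i=|w_i|\ge w_ib_i$ for all $i\in J$. Apply Lemma \ref{lem:tilt} to the other coordinates after normalizing $w$ there; nothing is needed if $w$ vanishes there. For large $n$ we get
\[
\Pr_\omega\big[\ip w\omega\ge t(w)\big]\ge c_0\exp(-4\|b\|_2^2)\ge c_0n^{-2/5}\ge n^{-1/2}.
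\]
Fix, independently of $f$, a family of $\lfloor n/3\rfloor$ disjoint pairs outside $S$. Their vectors $(X_e(\xi_i))_{i\le d}$ are independent and uniform, and $d=O(\ln^3n)$. By Fact \ref{fact:net}, w.h.p.\ they meet every closed halfspace of measure at least $n^{-1/2}$. So some $e\notin S$ has $M_e(w)\ge t(w)$, contrary to \eqref{eq:sep}.
\end{proof}

\section{Conclusions}

Up to absolute constants, the number of random coordinates needed to realize a graph depends only on its numbers of vertices and edges. When $\ln n\ll m\ll n^2$, the threshold is sharp and $\kappa(G)$ determines it.

\paragraph{Future work.}
We have not found the constant when $m$ is proportional to $n^2$ or when $m=O(\log n)$. For zero-one weights we have found it only for trees. It would also be useful to know the extreme values of $\kappa(G)/m$, and to have estimates that are accurate at the small values of $n$ met in applications.

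\appendix

\section{Deferred Proofs for Realizing Trees}\label{app:tree}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Clipping gives $\E\tilde g^2\le\nu$ and $\E(g-\tilde g)^2\le m^{-3/2}\E g^4=o(m)$. So $\E M(w)=\E[\tilde gX]$ lies within $o(\sqrt m)$ of some $a\in\K_\delta$, and $\|a\|_2^2=O(m)$. The set $H=\{e:a_e>\delta\}$ contains $S$ and has $O(m)$ elements.

Let $D=M(w)-\E M(w)$. Then $\E D_e^2\le\nu/d\le1/L$. Bernstein's inequality gives, for $s>0$,
\[
\Pr[D_e>s]\le\exp\Big(-\frac{ds^2}{2\nu+\frac43m^{3/4}s}\Big).
\]
At $s_0=1-\delta$ the fraction is at least $L$ for large $n$. The fraction divided by $s$ increases with $s$, so $\Pr[D_e>s]\le\ee^{-Ls/s_0}$ for all $s\ge s_0$. Integrating,
\[
\E(D_e-s_0)_+^2\le2\ee^{-L}/L^2=2m/(NL^2).
\]
Define $a'_e=a_e$ for $e\in H$, and $a'_e=a_e+\min\{D_e,s_0\}\le1$ for $e\notin H$. Then $a'\in\K_\delta$, and
\[
\E\|a+D-a'\|_2^2\le|H|/L+2m/L^2=o(m).
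\]
Since $M(w)$ is within $o(\sqrt m)$ of $a+D$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
We follow the small-ball method \cite{Me}. Let $\mathcal Y=\{Y:\|Y\|_2=1,\ \|Y\|_1\le\sqrt k\}$ and $\psi(s)=\min\{s_+,9\}$. Since $\psi(s)\ge s_+-s^2/36$, \eqref{eq:moments} gives $\E\psi(\ip XY)\ge1/36$ on $\mathcal Y$. Put
\[
\Delta=\sup_{Y\in\mathcal Y}\Big(\E\psi(\ip XY)-\frac1d\sum_i\psi(\ip{X(\xi_i)}Y)\Big).
\]
Let $U=d^{-1/2}\sum_i\omega_iX(\xi_i)$, where the $\omega_i$ are independent uniform signs. The function $\psi$ is $1$-Lipschitz and vanishes at $0$. So symmetrization and contraction give $\E\Delta\le2d^{-1/2}\,\E\sup_{\mathcal Y}\ip UY$.

Set $\tau=\sqrt{2\ln(2+N/k)}$. By Hoeffding's inequality, $\Pr[|U_e|>s]\le2\ee^{-s^2/2}$, and therefore $\E(|U_e|-\tau)_+^2\le4\ee^{-\tau^2/2}\le4k/N$. On $\mathcal Y$ we have
\[
\ip UY\le\tau\sqrt k+\Big(\sum_e(|U_e|-\tau)_+^2\Big)^{1/2}.
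\]
Hence $\E\Delta\le2(\tau+2)\sqrt{k/d}\le1/144$ if $C_1$ is large. Changing one $\xi_i$ changes $\Delta$ by at most $9/d$. By McDiarmid's inequality, $\Delta\le1/72$ with probability at least $1-\ee^{-cd}$. On this event,
\[
\frac{72}d\sum_i\ip{X(\xi_i)}Y_+\ge\|Y\|_2-\frac{\|Y\|_1}{\sqrt k}\qquad\text{for all }Y\in\RR^N,
\]
because the right side is positive only when $Y/\|Y\|_2\in\mathcal Y$.

By scaling, we may assume $\|z\|_2=1$. The minimax theorem now gives
\[
\min_{w\in[0,72/d]^d}\|z-M(w)\|_\infty=\max_{\|Y\|_1\le1}\Big(\ip Yz-\frac{72}d\sum_i\ip{X(\xi_i)}Y_+\Big)\le\frac1{\sqrt k}.\qedhere
\]
\end{proof}

\section{Deferred Proofs for Realizing Graphs}\label{app:graph}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Maximize $F(Y)=2\sum_eY_e-\E\ip XY_+^2$ over the closed cone of vectors with the stated signs. By \eqref{eq:moments}, $\E\ip XY_+^2\ge\|Y\|_2^2/324$, so a maximizer $Y$ exists. Put $h=\ip XY_+$.

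The function $F$ is differentiable, and its partial derivatives at $Y$ are $2(1-\hat h_e)$. Within the cone we may increase $Y_e$ for $e\in S$ and decrease it for $e\notin S$. Hence $\hat h_e\ge1$ on $S$ and $\hat h_e\le1$ elsewhere, so $h$ is feasible. Optimality under scaling of $Y$ gives $\sum_eY_e=\E h^2$. For any feasible $g$,
\[
\E h^2=\sum_eY_e\le\ip Y{\hat g}=\E[g\ip XY]\le\E[gh]\le(\E g^2\,\E h^2)^{1/2}.
\]
So $h$ is optimal and $\E h^2=\kappa$.

We have $\kappa\ge\|\hat h\|_2^2\ge m$. Also $\|Y\|_2\le18\sqrt\kappa$ and $\kappa\le\sum_{e\in S}Y_e\le\sqrt m\,\|Y\|_2$, which give $\kappa\le324m$. Finally, $\E h^4\le81\|Y\|_2^4\le Cm^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:values}]
Every feasible $g$ has $m\le\E[gZ]\le\E[gZ_+]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:kappa-lower}
\kappa\ge m^2/\E Z_+^2 ,
\end{equation}
with equality if $g_0=mZ_+/\E Z_+^2$ is feasible.

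\emph{Part 1.} Claim \ref{claim:forest}, with $\mu=1$, shows that $g_0$ is feasible. Also $\E Z_+^2=m/2$.

\emph{Part 2.} Let $W=Z/\sqrt m$. A normalized quadratic form in independent uniform signs, with zero diagonal, is asymptotically normal if the operator norm of its matrix tends to zero \cite{dJ}. This applies to $W$, because the norm of an adjacency matrix is at most the maximum degree. Since $\E W^4\le81$, we get $\E W_+^2\to1/2$. So \eqref{eq:kappa-lower} gives $\kappa\ge(2-o(1))m$.

For the other direction, fix $\eta>0$ and put $\psi(s)=s+\sqrt{s^2+\eta^2}$ and $g=\sqrt m\,\psi(W)$. Then $g\ge0$, $|\psi''|\le1/\eta$, $\E\psi'(W)\to1$ and $\E\psi(W)^2\to2+\eta^2$.

Given $e=uv$, write $W=W'+W''$, where $W''$ collects the terms that involve $u$ or $v$. The degree condition gives $\E(W'')^2=o(m^{-1/2})$. Expand $\psi$ to first order at $W'$ and average over $\xi(u)$ and $\xi(v)$. Only the term of $W''$ indexed by $e$ survives, so
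\[
\hat g_e=\one[e\in S]\,\E\psi'(W')+o(1)=\one[e\in S]+o(1),
\]
uniformly in $e$. Thus a multiple $(1+o(1))g$ is feasible, and $\kappa\le(2+\eta^2+o(1))m$. Now let $\eta\to0$.

\emph{Part 3.} By symmetry, $\hat g_0$ equals $1$ on $S$. It vanishes elsewhere, since every other pair contains an isolated vertex. So equality holds in \eqref{eq:kappa-lower}. If $K$ is the vertex set of the clique, then $2Z=(\sum_{u\in K}\xi(u))^2-|K|$. Hence $Z/\sqrt m$ converges in law to $(\Gamma^2-1)/\sqrt2$, with bounded fourth moments, and the result follows.
\end{proof}

\section{Deferred Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
We use Cram\'er's change of measure. Let $P_b$ be the law under which the signs $\omega_i$ are independent with means $b_i$, and write $\E_b$ for its expectation. Put $W=\ip w{\omega-b}$. Then $3/4\le\E_bW^2\le1$. Since
\[
\E_b(\omega_i-b_i)^4=(1-b_i^2)(1+3b_i^2)\le3(1-b_i^2)^2,
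\]
we have $\E_bW^4\le3(\E_bW^2)^2$. H\"older's inequality gives $\E_b|W|\ge(\E_bW^2/3)^{1/2}\ge1/2$. Thus
\[
\tfrac14\le\E_bW_+\le\tfrac18+P_b[W\ge\tfrac18]^{1/2},
\]
and so $P_b[W\ge1/8]\ge1/64$.

The density of $P_b$ with respect to the uniform law is $\ee^\Lambda$, where $\Lambda=\sum_i\ln(1+b_i\omega_i)$. We have
\[
\E_b\Lambda=\sum_i\sum_{j\ge1}\frac{b_i^{2j}}{2j(2j-1)}\le\tfrac12(1+\|b\|_\infty^2)\|b\|_2^2,\qquad
\operatorname{Var}_b\Lambda=\sum_i(1-b_i^2)\operatorname{artanh}^2b_i\le\|b\|_2^2 .
\]
By Chebyshev's inequality, the event that $W\ge1/8$ and $\Lambda\le\E_b\Lambda+12\|b\|_2$ has $P_b$-probability at least $1/64-1/144>1/128$. Its uniform probability is therefore at least $\pi(b)$. The last assertion follows from $\frac58s^2+12s\le s^2+96$.
\end{proof}

We prove Proposition \ref{prop:tails} first for integer weights and a smoothed indicator. For $\lambda>0$, define
\[
\psi_\tau(a)=\min\{1,\ee^{\lambda(a-\tau)}\}.
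\]
This function takes values in $(0,1]$, and its logarithm is $\lambda$-Lipschitz.

\begin{claim}[Integer weights]\label{claim:chain}
Fix $\lambda>0$ and an integer $\rho\ge\sqrt d$. With probability at least $1-\ee^{-\rho}$, all $z\in\mathbb Z^d$ with $\|z\|_2\le\rho$ and all integers $\tau$ with $|\tau|\le\rho^2$ satisfy
\[
\bigg|\Big(\sum_e\psi_\tau(M_e(z))\Big)^{1/2}-\Big(N\,\E_\omega\psi_\tau(\ip z\omega)\Big)^{1/2}\bigg|\le C\lambda\rho^2 .
\]
\end{claim}

\begin{proof}
\emph{Revealing one coordinate at a time.} Fix $z$ and $\tau$. List the support of $z$ as $i_1,\dots,i_r$ in decreasing order of $|z_i|$, breaking ties by index. Put $a_j=|z_{i_j}|$, so that $a_j\le\rho/\sqrt j$. For $0\le j\le r$, define
\[
p_j(e)=\E_\omega\,\psi_\tau\Big(\sum_{l\le j}z_{i_l}X_e(\xi_{i_l})+\sum_{j<l\le r}a_l\omega_l\Big),\qquad\Sigma_j=\sum_ep_j(e).
\]
The quantity to be bounded is $|\sqrt{\Sigma_r}-\sqrt{\Sigma_0}|$.

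Given $\xi_{i_1},\dots,\xi_{i_{j-1}}$, the number $p_j(e)$ takes one of two values, according to the sign $X_e(\xi_{i_j})$. Their average is $p_{j-1}(e)$, and their ratio lies between $\ee^{-2\lambda a_j}$ and $\ee^{2\lambda a_j}$. Hence
\[
p_j(e)=p_{j-1}(e)+B_j(e)X_e(\xi_{i_j}),\qquad|B_j(e)|\le\tanh(\lambda a_j)\,p_{j-1}(e),
\]
where $B_j$ depends only on the coordinates already revealed. Since $p_{j-1}\le1$, we get $\|B_j\|_2\le\lambda a_j\sqrt{\Sigma_{j-1}}$. Define
\[
\zeta_j=\frac{|\ip{B_j}{X(\xi_{i_j})}|}{\lambda a_j\sqrt{\Sigma_{j-1}}}.
\]
Then
\begin{equation}\label{eq:increment}
\big|\sqrt{\Sigma_j}-\sqrt{\Sigma_{j-1}}\big|\le\frac{|\Sigma_j-\Sigma_{j-1}|}{\sqrt{\Sigma_{j-1}}}=\lambda a_j\zeta_j .
\end{equation}
By \eqref{eq:moments}, the conditional expectation of $\ee^{\zeta_j/6}$ given the earlier coordinates is at most $2$. So, for $k\le r$ and $u>0$,
\begin{equation}\label{eq:prefix}
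\Pr\big[\zeta_1+\dots+\zeta_k>6(k+u)\big]\le\ee^{-u}.
\end{equation}

\emph{A union bound for each $k$.} As functions of $f$, the variables $\zeta_1,\dots,\zeta_k$ are determined by $\tau$, the sequence $(a_j)_{j\le r}$, and the restriction of $z$ to $\{i_1,\dots,i_k\}$. They do not depend on the positions or signs of the other entries of $z$.

The sequence $(a_j)$ is a partition of an integer at most $\rho^2$, and an integer $K$ has at most $\ee^{C\sqrt K}$ partitions. So there are at most $\ee^{C\rho}$ choices for $\tau$ and $(a_j)$. The restriction has $k$ nonzero integer entries whose absolute values sum to at most $\rho\sqrt k$. As $k\le d\le\rho^2$, the number of possible restrictions is at most
\[
\binom dk2^k\binom{\lfloor\rho\sqrt k\rfloor}k\le\Big(2\ee^2(\rho^2/k)^{3/2}\Big)^k\le\exp\big(Ck^{3/4}\rho^{1/2}\big).
\]
Apply \eqref{eq:prefix} with $u$ a large multiple of $\rho+k^{3/4}\rho^{1/2}$. Take a union bound over these choices and over $k\le d$, and note that $k\le k^{3/4}\rho^{1/2}$. Except with probability $d\ee^{-3\rho}\le\ee^{-\rho}$, we have
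\[
\zeta_1+\dots+\zeta_k\le C\big(\rho+k^{3/4}\rho^{1/2}\big)\qquad\text{for all }z,\ \tau\text{ and }k\le r.
\]

\emph{Summing the increments.} On the block $2^q\le j<2^{q+1}$ we have $a_j\le\rho2^{-q/2}$. Therefore
\[
\sum_ja_j\zeta_j\le C\sum_{q\ge0:\,2^q\le d}\big(\rho^22^{-q/2}+\rho^{3/2}2^{q/4}\big)\le C\big(\rho^2+\rho^{3/2}d^{1/4}\big)\le C\rho^2 .
\]
Together with \eqref{eq:increment}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
Put $s=\lceil\sqrt{d\ell}\,\rceil$, $\rho=65s$ and $\lambda=\ell/s$. Fix any $f$ in the event of Claim \ref{claim:chain}, a unit vector $w$, and a real $t$. We may assume $|t|\le\sqrt d$, since otherwise the left side is zero or the right side exceeds one.

Round the entries of $64sw$ to adjacent integers, independently and without bias, and call the result $z$. Then $\|z\|_2\le64s+\sqrt d\le\rho$. Call a sign vector $\omega$ \emph{bad} if $|\ip{z-64sw}\omega|>s$, and call a pair $e$ bad if $(X_e(\xi_i))_{i\le d}$ is bad. By Hoeffding's inequality, each fixed sign vector is bad with probability at most $2\ee^{-2\ell}\le d/(2N)$. So we can fix $z$ such that the fraction of bad sign vectors and the fraction of bad pairs add up to at most $d/N$.

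Let $\tau=\lceil64st\rceil+2s$, and note that $|\tau|\le\rho^2$. If $\omega$ is not bad and $\ip w\omega\ge t+1/16$, then $\ip z\omega\ge64st+3s\ge\tau$. Hence
\[
N\Pr_\omega\big[\ip w\omega\ge t+\tfrac1{16}\big]\le N\,\E_\omega\psi_\tau(\ip z\omega)+d .
\]
By Claim \ref{claim:chain} and the bound $(\lambda\rho^2)^2\le Cd\ell^3$,
\[
N\,\E_\omega\psi_\tau(\ip z\omega)\le2\sum_e\psi_\tau(M_e(z))+Cd\ell^3 .
\]
If $e$ is not bad and $M_e(w)\le t$, then $M_e(z)\le\tau-s$, so $\psi_\tau(M_e(z))\le\ee^{-\ell}\le d/N$. Hence
\[
\sum_e\psi_\tau(M_e(z))\le\#\{e:M_e(w)>t\}+2d .
\]
Combining the last three displays and dividing by $N$ completes the proof.
\end{proof}

\end{document}
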